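# The Cost of the Inner Search: Query Bounds for Weakly Submodular Attacks on Categorical Inputs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Greedy robustness assessment on categorical inputs is justified by the weak submodularity of an attack objective. One evaluation of that objective is itself a maximization, on which existing methods spend exponentially many classifier queries. We determine how much of this cost can be removed when the only promise is that the objective at the attacked input is $\gamma$-weakly submodular. Let the features be binary and let $k$ be the attack budget. For every fixed $\gamma<1$ and $\delta>0$, even the approximation ratio $k^{\delta-1}$ requires $\exp(k^{\Omega(\delta(1-\gamma))})$ queries in the worst case, while the best single change already achieves $\gamma/k$. For exactly submodular objectives on $n\ge k^3$ features, the same ratio requires $k^{\Omega(\log k)}$ queries. We match this dependence on $k$ with a deterministic attack that achieves any constant ratio below $1-1/e$ using $n\,k^{O(\log k)}$ queries. With three or more values per feature, every constant ratio needs exponentially many queries, even for submodular objectives.

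## 1 INTRODUCTION

Classifiers for text, security logs and medical records read categorical features. A common way to assess their robustness is to attack them, changing a few features so as to push the score toward a wrong label. Bao et al. (2022) call this the *pessimistic assessment* and analyze it as weakly submodular maximization. We use the following form of their problem.

**Definition 1** *An input has $n$ features with values in $\{0,\dots,m-1\}$, and the clean input is $0$. The score $f(x)$ is the increase of the misclassification margin at $x$, so $f(0)=0$. The attack objective and the optimum for budget $k$ are*
$$g(S)=\max\{f(x):\operatorname{supp}(x)\subseteq S\},\qquad \mathrm{OPT}=\max_{|S|\le k}g(S).\tag{1}$$
*The objective is $\gamma$-weakly submodular if, for all disjoint $A,B$,*
$$\sum_{x\in B}\big(g(A+x)-g(A)\big)\ge\gamma\big(g(A\cup B)-g(A)\big).\tag{2}$$
*The case $\gamma=1$ is submodularity.*

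The function $g$ is monotone, so greedy search on $g$ achieves ratio $1-e^{-\gamma}$. But a query to the classifier returns $f$. The Forward Stepwise Greedy Search (FSGS) used by Bao et al. bridges the gap by trying every subset of the features selected so far, at a cost of $\sum_{t\le k}(n-t)m2^t$ queries. Their gradient-guided method OMPGS keeps the factor $2^t$. This raises two questions.

- **Q1** Does weak submodularity allow a useful guarantee with polynomially many classifier queries?
- **Q2** If the objective is exactly submodular, how many queries does the greedy guarantee cost?

**First**, we answer Q1 negatively for every fixed $\gamma<1$, even with binary features. Improving the trivial ratio $\gamma/k$ by any fixed power of $k$ takes $\exp(k^{\Omega(1)})$ queries (Theorem 1).

**Second**, we answer Q2 for binary features. When $k^3\le n\le k^{O(1)}$, every constant ratio below $1-1/e$ has query complexity $k^{\Theta(\log k)}$ (Theorems 2 and 3). An arbitrarily small constant loss in $\gamma$ therefore moves the problem from quasi-polynomial to at least stretched-exponential cost.

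**Third**, a simple example shows that the algorithm cannot extend to $m\ge3$ (Proposition 1).

Table 1: Classifier queries for a constant ratio below $1-e^{-\gamma}$, with $n\ge k^3$.

| Values | Objective | Lower bound | Upper bound |
|---|---|---|---|
| $m=2$ | fixed $\gamma<1$ | $\exp(k^{\Omega(1-\gamma)})$ (Theorem 1) | $n2^{O(k)}$ (FSGS) |
| $m=2$ | $\gamma=1$ | $k^{\Omega(\log k)}$ (Theorem 2) | $nk^{O(\log k)}$ (Theorem 3) |
| $m\ge3$ | $\gamma=1$ | $m^{\Omega(k)}$ (Proposition 1) | $nm^{O(k)}$ (greedy with enumeration) |

## 2 RELATED WORK

Lei et al. (2019) formulate attacks through Eq. 1 and prove submodularity for two restricted network families. Their Claim 1 states that submodularity of this objective gives a $(1-1/e)$-approximation in polynomial time. Theorem 2 shows that this implication fails for general classifiers accessed by queries. It does not affect their two network families. Wang et al. (2020) and Bao et al. (2022) use FSGS and OMPGS. Orsini et al. (2022) subsample the candidate features, which still leaves the factor $2^t$. They also give a cheap bandit method, whose regret is measured against the best single feature. We know of no earlier lower bound for the inner search, and no earlier $n2^{o(k)}$-query constant-factor attack for general submodular objectives.

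With an oracle for $g$, the ratio $1-e^{-\gamma}$ is achievable (Nemhauser et al., 1978; Das & Kempe, 2011) and optimal for polynomially many queries (Nemhauser & Wolsey, 1978; Harshaw et al., 2019). These results give only constant-factor hardness in our model. Our bounds strengthen this to $k^{\delta-1}$.

Inexact oracles for submodular functions are studied by Horel & Singer (2016) and Hassidim & Singer (2017). Their errors are bounded or random. Here the error $g-f$ can be arbitrarily large, but it is one-sided and vanishes on a family of sets determined by $g$. These sets play the role of bases in LP-type problems (Sharir & Welzl, 1992).

Our lower bounds use the standard method of hiding a random instance behind a fixed reference function (Feige et al., 2011; Svitkina & Fleischer, 2011). Our algorithm shrinks a candidate set using a few guessed elements, in the spirit of Kleitman & Winston (1982).

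## 3 QUERY COMPLEXITY OF ROBUSTNESS ASSESSMENT

An *$\alpha$-assessment* for a class of scores is an algorithm that, on every score in the class, outputs a number in $[\alpha\,\mathrm{OPT},\mathrm{OPT}]$ with probability at least $2/3$. It may be adaptive, and it may query inputs outside the budget. An attack with ratio $\alpha$ yields an $\alpha$-assessment with one more query, so our lower bounds also apply to attacks. A lower bound for one value of $n$ extends to larger $n$ by adding ignored features.

### 3.1 What a Classifier Query Reveals

For $m=2$ we identify an input with its set of changed features. For monotone $g$, put
$$\operatorname{Red}(T)=\{x\in T: g(T-x)=g(T)\}.$$
Call $T$ *redundant* if $\operatorname{Red}(T)\neq\emptyset$, and *irredundant* otherwise.

**Observation 1** *Let $m=2$ and let $g$ be monotone. A score $f$ has objective $g$ if and only if $f\le g$ everywhere and $f=g$ on irredundant sets.*

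Indeed, every proper subset of an irredundant $T$ has a smaller value of $g$, so the maximum defining $g(T)$ is attained at $T$. Conversely, deleting redundant elements one at a time takes any set to an irredundant subset of the same value.

A single redundant feature thus allows the classifier to report any value below $g(T)$. We exploit this through the following standard lemma.

**Lemma 1** *Let $f_0$ belong to a class of scores. Let $f$ be a random score that, with probability at least $9/10$, belongs to the class and satisfies $\alpha\,\mathrm{OPT}(f)>\mathrm{OPT}(f_0)$. If $\Pr[f(x)\ne f_0(x)]\le p$ for every $x$, then every $\alpha$-assessment needs at least $1/(5p)$ queries.*

*Proof.* Run an $N$-query algorithm on $f_0$ and on $f$ with the same random bits. The runs differ with probability at most $Np$. The first output is at most $\mathrm{OPT}(f_0)$ with probability at least $2/3$. The second exceeds $\mathrm{OPT}(f_0)$ with probability at least $3/5$. Hence $Np\ge4/15$. ∎

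### 3.2 Weakly Submodular Objectives

**Theorem 1** *Fix $\gamma,\delta\in(0,1)$. For all sufficiently large $k$ and all $n\ge k$, every $k^{\delta-1}$-assessment for scores on $n$ binary features with a $\gamma$-weakly submodular objective needs at least*
$$\exp\big(k^{\delta(1-\gamma)/150}\big)$$
*queries.*

The proof is in Appendix A. The exponent $-1$ in the ratio is optimal, since Eq. 2 at $A=\emptyset$ shows that the best single change achieves $\gamma/k$.

The construction has $d$ pairs of feature blocks, with one secret *key* block and one *spare* block in each pair. Once enough features of every key block are changed, some features of a spare block become redundant, and the classifier can hide the value of $g$. To avoid this, a query must thin out all spare blocks and no key block, which means guessing $d$ bits.

The difficulty is to satisfy Eq. 2. The hidden switch causes a jump in $g$, which must be small compared with the marginal gain of the feature triggering it. We arrange this with terms $-D^{1-\epsilon}$, where $D$ counts missing features. Such a term has submodularity ratio at least $1-\epsilon$, although its marginal gains vary by a polynomial factor. This is a discrete analogue of the $A_1$ property of power weights in harmonic analysis.

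### 3.3 Submodular Objectives

**Theorem 2** *There is an absolute constant $c>0$ such that the following holds. For every $\delta\in(0,1)$, all sufficiently large $k$ and all $n\ge k^3$, every $k^{\delta-1}$-assessment for scores on $n$ binary features with a submodular objective needs at least $k^{c\delta^2\log k}$ queries.*

**Theorem 3** *Let $m=2$, $k\ge2$ and $\eta\in(0,1)$, and suppose that $g$ is submodular. A deterministic algorithm using $n\,k^{O(\log(k/\eta))}$ queries and arithmetic operations finds $T$ with $|T|\le k$ and*
$$f(T)\ge(1-1/e-\eta)\,\mathrm{OPT}.$$
*All its queries respect the attack budget.*

The proofs are in Appendices B and C. Both logarithms have the same source. Under submodularity, hiding redundant features forces marginal gains to grow geometrically, and gains that matter for a constant ratio span only a polynomial range. The lower bound uses this range to hide $\Theta(\log k)$ features. The algorithm shows that guessing $O(\log k)$ features always suffices to expose the redundancy.

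### 3.4 More Than Two Values

**Proposition 1** *For $m\ge3$, $n\ge k$ and $\alpha\in(0,1]$, every $\alpha$-assessment for scores with a submodular objective needs at least $(m-1)^{\alpha k}/5$ queries.*

*Proof.* Take $n=k$, $r=\lceil\alpha k\rceil-1$ and $f_0(x)=\min\{|\operatorname{supp}x|,r\}$. Draw $v$ uniformly from $\{1,\dots,m-1\}^k$. Let $f(x)=|\operatorname{supp}x|$ if $x$ agrees with $v$ on its support, and let $f(x)=f_0(x)$ otherwise. Then $g(S)=|S|$, and the objective of $f_0$ is submodular with optimum $r<\alpha k$. Apply Lemma 1 with $p=(m-1)^{-r-1}$. ∎

## 4 CONSEQUENCES FOR GREEDY ASSESSMENT

**The query budget of FSGS.** FSGS makes at most $nm2^{k+1}$ queries. Take $n=k\to\infty$ and fix $m\ge3$. By Proposition 1, no method with this budget has worst-case ratio above $(1+o(1))/\log_2(m-1)$ on submodular objectives. This is below $1-1/e$ already for $m=4$.

**Smoothness and gradients.** Bao et al. assume that the first-order Taylor error of the score lies between $\frac{m_\Omega}2\|b-b'\|^2$ and $\frac{M_\Omega}2\|b-b'\|^2$, where $b,b'$ are one-hot encodings. Our lower bounds survive this assumption. Let $\varphi$ be a smooth bump that equals $1$ near the origin and is supported in the ball of radius $1/3$. Extend $f$ to the unit cube by
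$$\tilde f(b)=\sum_x f(x)\,\varphi(b-b(x))+\frac\Lambda2\sum_i(b_i^2-b_i).$$
The Hessian has eigenvalues $\Lambda\pm O(\max|f|)$, so $m_\Omega/M_\Omega\to1$ as $\Lambda\to\infty$. The gradient at a categorical input does not depend on $f$. The bounds therefore cover methods, such as OMPGS, that also query gradients at categorical inputs.

**Scope.** The hard scores are worst-case constructions, and the promise concerns only the attacked input. If one ratio $\gamma$ holds for the objectives centered at *all* inputs, the inner search is easy to approximate. In that case, at any $x$ supported in $S$, Eq. 2 supplies a single change within $S$ that gains at least $\gamma(g(S)-f(x))/|S|$.

## 5 CONCLUSION

Weak submodularity at the attacked input guarantees the quality of greedy search, but it does not make assessment query-efficient. For binary features and submodular objectives, the exponential inner search can be reduced to $k^{\Theta(\log k)}$ queries and no further. For every fixed $\gamma<1$, a stretched-exponential cost is unavoidable. We leave open whether the true cost in that case is $2^{\Theta(k)}$.

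## A PROOF FOR THEOREM 1

### A.1 Construction

Take $n=k$ and $\epsilon=(1-\gamma)/10$, and set
$$d=\lfloor k^{\delta\epsilon/12}\rfloor,\quad q=70d,\quad H_1=\frac{4dq}{\epsilon},\quad H_2=\frac{5dqH_1}{\epsilon},\quad s=\Big\lceil\Big(\frac{4dH_2}{\epsilon}\Big)^{1/\epsilon}\Big\rceil.$$
Constants in $O(\cdot)$ may depend on $\epsilon$. Thus $H_2=O(d^4)$ and $s=O(d^{5/\epsilon})$. Also $s\ge40H_2$ and $q+1/\epsilon\le s/4$.

Split the features into $2d$ blocks of nearly equal size, grouped into pairs $1,\dots,d$. In each pair, an independent fair coin selects the *key* block, and the other block is *spare*. *Mark* each feature of a spare block independently with probability $\rho=4d/s$.

For a set $T$ and a block $c$, let $y_c$ and $e_c$ be the numbers of unmarked and marked features in $T\cap c$. Define two counts and their deficits:
$$a^0_c=y_c+\min\{e_c,q\},\qquad a^1_c=y_c+q\cdot\mathbf 1[c\text{ is spare}],\qquad D^u_c=(s-a^u_c)_+\quad(u=0,1).$$
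Then $0\le a^1_c-a^0_c\le q$, and $a_c^1$ does not depend on which marked features are present. For the pair $l=\{c,c'\}$, put
$$X^u_l=(D^u_c)^{1-\epsilon}+(D^u_{c'})^{1-\epsilon},\qquad O_l=D^0_cD^0_{c'},$$
$$\pi^u_l=\min\{1,\,2(D^u_c+D^u_{c'})/s\},\qquad \beta^u_l=\min_{j<l}\pi^u_j,\qquad\beta^u_1=1.$$
For an arbitrary vector $\beta\in[0,1]^d$, define
$$F_{u,\beta}=\sum_c\min\{a^u_c,2s\}-\sum_l\Big[\beta_lH_1X^u_l+(1-\beta_l)H_2X^0_l+H_2O_l\Big],\tag{3}$$
and let $G_u(T)=F_{u,\beta^u(T)}(T)$.

Let $\tau(T)=1$ if $T$ has at least $s$ features in every key block, and $\tau(T)=0$ otherwise. Put $z_c=(y_c-s)_+$ and $R(T)=\epsilon\,(\sum_c1/z_c)^{-1}$, with $R(T)=0$ if some $z_c=0$. Both $\tau$ and $R$ are monotone. The objective is
$$g(T)=G_{\tau(T)}(T)+R(T)-G_0(\emptyset).\tag{4}$$

The reference score $f_0$ is $G_0-G_0(\emptyset)$, computed with $a^0_c=|T\cap c|$. It depends on neither the coins nor the marks.

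### A.2 Three Estimates

For integers $D\ge1$ and $0\le h\le D$, concavity gives
$$D^{1-\epsilon}-(D-h)^{1-\epsilon}\le hD^{-\epsilon},\qquad D^{1-\epsilon}-(D-1)^{1-\epsilon}\ge(1-\epsilon)D^{-\epsilon}.\tag{5}$$

Next, suppose that $\beta,\beta'$ are computed from deficit vectors $D,D'$. Then $\|\beta-\beta'\|_\infty\le(2/s)\|D-D'\|_1$. By the choice of $s$, at every set
$$|F_{u,\beta}-F_{u,\beta'}|\le2dH_2s^{1-\epsilon}\|\beta-\beta'\|_\infty\le\epsilon\|D-D'\|_1.\tag{6}$$

Finally, consider the jump $E=G_1-G_0$. At any set,
$$F_{1,\beta^0}-F_{0,\beta^0}=b+H_1\sum_l\beta^0_l(X^0_l-X^1_l),\qquad b=\sum_c\big(\min\{a^1_c,2s\}-\min\{a^0_c,2s\}\big).$$
Here $\|D^0-D^1\|_1\le b\le dq$, and $0\le X^0_l-X^1_l\le q$ by Eq. 5. By Eq. 6, replacing $F_{1,\beta^0}$ with $F_{1,\beta^1}$ changes the value by at most $\epsilon b$. Therefore
$$0\le E\le2dq+H_1\sum_l\beta^0_l(X^0_l-X^1_l)\le2dqH_1.\tag{7}$$

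### A.3 Weak Submodularity

**Lemma 2** *For every outcome of the coins and marks, $g$ is monotone and $\gamma$-weakly submodular. So is $f_0$.*

*Proof.* Fix disjoint $A,B$, and put $Z=A\cup B$, $u=\tau(A)$, $\beta=\beta^u(A)$ and $F=F_{u,\beta}$. Write
$$p(B)=\sum_{x\in B}\big(F(A+x)-F(A)\big),\qquad r(B)=\sum_{x\in B}\big(R(A+x)-R(A)\big).$$

*Step 1: $F(Z)-F(A)\le p(B)/(1-\epsilon)$.* One feature raises a count $a^v_c$ by $0$ or $1$. If $h$ features of $B$ individually raise it at $A$, then $B$ raises it by at most $h$. The function $F$ is a nonnegative combination of monotone terms of three kinds.

- For $\min\{a,2s\}$, the joint gain is at most the sum of the individual gains.
- For $-D_cD_{c'}$, there is no gain if either deficit is zero. Otherwise the joint gain is at most $hD_{c'}+h'D_c$, which is the sum of the individual gains.
- For $-D^{1-\epsilon}$, Eq. 5 bounds the joint gain by that sum divided by $1-\epsilon$.

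*Step 2: $|G_u(Z)-F(Z)|\le\epsilon p(B)$.* A feature that lowers $D^u_c$ at $A$ gains $1$ from the term $\min\{a^u_c,2s\}$. Hence
$$\|D^u(A)-D^u(Z)\|_1\le p(B),\tag{8}$$
and Eq. 6 applies.

*Step 3: if $\tau(A)=0$ and $\tau(Z)=1$, then $E(Z)\le\epsilon p(B)$.* Choose a pair $l$ whose key block has deficit $D\ge1$ at $A$, and let $c$ be its spare block. The set $B$ contains at least $D$ features of this key block. By Eq. 5,
$$p(B)\ge(1-\epsilon)\big(\beta_lH_1+(1-\beta_l)H_2\big)+H_2D^0_c(A).\tag{9}$$
If $p(B)\ge2H_2/5$, then $\epsilon p(B)\ge2dqH_1$, and Eq. 7 finishes the step.

Otherwise Eq. 9 forces $D^0_c(A)=0$ and $\beta_l>1/2$. Both deficits of pair $l$ then vanish at $Z$, so $\beta^0_j(Z)=0$ for $j>l$. Only pairs $j<l$ contribute to the sum in Eq. 7.

Since $\beta_l>1/2$, each such pair has total $D^0$-deficit above $s/4$ at $A$. By Eq. 8, its deficit at $Z$ is at least $s/4-p(B)\ge s/8$, and all of it lies in the spare block. Eq. 5 gives, at $Z$,
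$$H_1(X^0_j-X^1_j)\le H_1q(s/8)^{-\epsilon}\le q.$$
Thus $E(Z)\le3dq\le\epsilon(1-\epsilon)H_1\le\epsilon p(B)$, using Eq. 9 again.

*Step 4: $R(Z)-R(A)\le r(B)/(1-\epsilon)+\epsilon p(B)$.* Let $h_c$ count the unmarked features in $B\cap c$, and let $z=z(A)$. If $z_c<1/\epsilon$, then $a^u_c(A)<2s$, so each of these $h_c$ features contributes at least $1$ to $p(B)$. If some $z_c=0$, this gives $R(Z)\le\epsilon h_c\le\epsilon p(B)$.

Otherwise, use the concavity of $\phi(z)=(\sum_c1/z_c)^{-1}$ on the positive orthant:
$$R(Z)-R(A)\le\epsilon\sum_ch_c\,\phi(z)^2/z_c^2.$$
Since $\phi(z)\le z_c$, blocks with $z_c<1/\epsilon$ contribute at most $\epsilon p(B)$. For every other block,
$$\phi(z+\mathbf 1_c)-\phi(z)=\frac{\phi(z)\phi(z+\mathbf 1_c)}{z_c(z_c+1)}\ge(1-\epsilon)\frac{\phi(z)^2}{z_c^2}.$$
These blocks therefore contribute at most $r(B)/(1-\epsilon)$.

*Conclusion.* The four steps give
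$$g(Z)-g(A)\le\Big(\frac1{1-\epsilon}+3\epsilon\Big)\big(p(B)+r(B)\big).$$
Step 2 for $B=\{x\}$, together with $E\ge0$ and the monotonicity of $\tau$, gives
$$g(A+x)-g(A)\ge(1-\epsilon)p(\{x\})+r(\{x\})\ge0.$$
So $g$ is monotone, and its ratio is at least $(1-\epsilon)^2/(1+3\epsilon)\ge1-5\epsilon\ge\gamma$. For $f_0$, use only Steps 1 and 2, with $u=0$ and no marks. ∎

### A.4 Hiding the Optimum

Set $f=g$ on irredundant sets and $f=\min\{g,f_0\}$ on redundant sets. By Observation 1, the objective of $f$ is $g$.

**Lemma 3** *For every fixed $T$, $\Pr[f(T)\ne f_0(T)]\le(2d+1)2^{-d}$.*

*Proof.* We exclude three events.

(a) *Some spare block has $e_c>q$ and $y_c<2s$.* In a fixed ordering, more than $q$ of the first $\min\{|T\cap c|,2s+q\}$ features of $T\cap c$ are then marked. For one block this has probability at most $\binom{3s}{q}\rho^q\le(12ed/q)^q\le2^{-d}$.

(b) *Some spare block has $|T\cap c|\ge s/4$ and $e_c=0$.* For one block this has probability at most $(1-\rho)^{s/4}\le e^{-d}$.

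(c) *Every key block has at least $s$ features of $T$, and every spare block has fewer.* At most one outcome of the coins does this, so the probability is at most $2^{-d}$.

Assume that none of them occurs. Excluding (a) gives $\min\{a^0_c,2s\}=\min\{|T\cap c|,2s\}$ for all $c$, so $G_0(T)-G_0(\emptyset)=f_0(T)$. If $\tau(T)=0$, then $R(T)=0$ and $f(T)=g(T)=f_0(T)$.

If $\tau(T)=1$, then $g(T)\ge f_0(T)$ by Eq. 7, so it suffices to show that $T$ is redundant. Since (c) fails, some pair has $\pi^1_l=0$. Take the first pair $l$ with $\pi^1_l<1$. Then $\beta^1_l=1$, and its spare block $c$ has $y_c>s/2-q\ge s/4$. Since (b) fails, $T\cap c$ contains a marked feature $x$.

Deleting $x$ leaves $\tau$, $R$ and all counts $a^1$ unchanged. It can change only $a^0_c$, which enters $G_1$ through $X^0_l$ and $O_l$. The coefficient of $X^0_l$ is zero because $\beta^1_l=1$. The product $O_l$ stays zero because the key block has no deficit. Hence $g(T-x)=g(T)$. ∎

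It remains to compare the optima. From Eq. 3,
$$\mathrm{OPT}(f_0)\le4ds+dH_2(2s+s^2)=O(d^{5+10/\epsilon}).$$
By Markov's inequality, with probability at least $1-2d\rho\ge9/10$, fewer than half the features of each block are marked. For large $k$, the full set then has no deficits and has $z_c\ge k/(5d)$ for every $c$. Thus $\mathrm{OPT}(f)\ge R([k])\ge\epsilon k/(10d^2)$.

The ratio of the optima is $O(d^{11/\epsilon}/k)=o(k^{\delta-1})$. Lemma 1 gives a lower bound of $2^d/(10d+5)$ queries. Since $d=\lfloor k^{\delta(1-\gamma)/120}\rfloor$, Theorem 1 follows. ∎

## B PROOF FOR THEOREM 2

Take $n=k^3$, $t=\lfloor k^{\delta/4}\rfloor$, $r=\lfloor(\delta/16)\log_3k\rfloor$ and $N=t+4r$. Define
$$\psi(j)=N3^{N-j}\quad(t-2\le j\le N),\qquad \psi(j)=N\quad(j\ge N).$$
Extend $\psi$ linearly to $0\le j\le t-2$, with the slope it has between $t-2$ and $t-1$. The differences $\Delta(j)=\psi(j)-\psi(j+1)$ are nonincreasing, and $\Delta(j)\ge2N$ for $j<N$. Put
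$$V=\psi(0)\le9tN3^{4r}=O(k^{3\delta/4}),\qquad f_0(T)=V-\psi(|T|).$$
Then $f_0$ is monotone and submodular.

Declare each $t$-subset of $[n]$ a *key* independently with probability $t^{-2r}$. Independently, choose a uniform $k$-subset $P$. Define
$$g(T)=\begin{cases}V+|T\cap P|&\text{if $T$ contains a key,}\\ f_0(T)&\text{otherwise.}\end{cases}$$
Let $f(T)=g(T)$ if $T$ is the union of a key and a subset of $P$, and let $f(T)=f_0(T)$ otherwise. Since $f_0$ is monotone and at most $V$, the objective of $f$ is $g$.

For large $k$, an $N$-set has $\binom N{4r}\ge(t/(4r))^{4r}\ge t^{3r}$ subsets of size $t$. So with probability at least $1-n^N\exp(-t^r)=1-o(1)$, every $N$-set contains a key. On this event $\mathrm{OPT}(f)=g(P)=V+k$, whereas $\mathrm{OPT}(f_0)\le V<k^\delta$.

**Submodularity on this event.** Take $A\subsetneq B$ and $x\notin B$. If $A$ contains a key, the gains of $x$ at $A$ and at $B$ are equal. Otherwise $|A|<N$, and the gain at $A$ is at least $\Delta(|A|)\ge2N$. There are three cases for the gain at $B$.

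- If $B$ contains a key, the gain is at most $1$.
- If $B+x$ contains no key, the gain is $\Delta(|B|)\le\Delta(|A|)$.
- Otherwise $t-1\le|B|<N$, and the gain is at most $\psi(|B|)+N\le2\psi(|B|)=\Delta(|B|-1)\le\Delta(|A|)$.

**Hiding.** If $f(T)\ne f_0(T)$, then $T$ contains a key, $|T|\le2k$ and $|T\cap P|\ge|T|-t$. For $|T|\le t+r$, the first condition has probability at most $\binom{t+r}{r}t^{-2r}\le(2/t)^r$. For $t+r<|T|\le2k$, the last condition has probability at most $(2k)^r(k/n)^r\le(2/t)^r$.

Lemma 1 now gives a lower bound of $(t/2)^r/5=k^{\Omega(\delta^2\log k)}$ queries. ∎

**Exact evaluation.** The submodularity argument also applies with $n=N=k$, $t=\lfloor k/2\rfloor$, $P=\emptyset$ and a single uniformly random key. Lemma 1 with $\alpha=1$ then shows that computing $g([k])$ exactly needs $\Omega(2^k/\sqrt k)$ queries. A subexponential inner search must therefore be approximate.

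## C PROOF FOR THEOREM 3

Query all singletons. If none has positive score, submodularity gives $g\equiv0$. Otherwise rescale so that $\max_ig(\{i\})=1$. All marginal gains of $g$ then lie in $[0,1]$, and $\mathrm{OPT}\ge1$. Put $\omega=\eta/(2k^2)$.

Submodularity implies $\operatorname{Red}(X)\subseteq\operatorname{Red}(T)$ for $X\subseteq T$. Hence all subsets of an irredundant set are irredundant, and $f=g$ on them.

**Lemma 4** *There is a deterministic test on sets $U$ with $|U|\le k$ that uses $k^{O(\log(k/\omega))}$ operations and queries only subsets of $U$. It rejects if $U$ is redundant. It accepts if $g(U)-g(U-x)>\omega$ for every $x\in U$.*

### C.1 From the Test to the Attack

Given $S$ with $|S|\le k$, start from $T=S$. While the test rejects $T$, use successive deletions to find a rejected $U\subseteq T$ for which every $U-x$ is accepted. Such a nonempty $U$ exists because $\emptyset$ is accepted.

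Now $f(U-x)=g(U-x)$ for every $x\in U$. Since $U$ is rejected, an $x$ maximizing $f(U-x)$ satisfies $g(U)-g(U-x)\le\omega$. By submodularity, $g(T)-g(T-x)\le\omega$. Delete this $x$ from $T$ and repeat. After $O(k^3)$ tests, $T$ is accepted, so
$$g(S)-k\omega\le g(T)=f(T)\le g(S).$$

Run greedy search with this estimate of $g$. Its sets satisfy
$$g(S_{i+1})\ge g(S_i)+\big(\mathrm{OPT}-g(S_i)\big)/k-k\omega.$$
Hence $g(S_k)\ge(1-1/e)\mathrm{OPT}-k^2\omega$. The subset returned for $S_k$ loses at most another $k\omega$, and $(k^2+k)\omega\le\eta\,\mathrm{OPT}$. There are at most $nk$ evaluations, so Theorem 3 follows from Lemma 4.

### C.2 The Test

For $x\in X$, write $w_X(x)=f(X)-f(X-x)$. The test builds a family $\mathcal Q$ of subsets of $U$ and accepts exactly when
$$\omega<w_B(x)\le w_A(x)\le1\qquad\text{for all }A\subseteq B\text{ in }\mathcal Q\text{ and all }x\in A.\tag{10}$$
If $g(U)-g(U-x)>\omega$ for every $x\in U$, then $f=g$ on all subsets of $U$. In that case Eq. 10 holds for any $\mathcal Q$.

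The family comes from a tree of *states* $(T,W)$ with $W\subseteq T\subseteq U$. The set $W$ holds the candidates for being redundant in $T$. The root is $(U,U)$, and the depth is $J=\lceil12\ln(k/\omega)\rceil$. The set $T$ of every state is put in $\mathcal Q$. A state has no children if it has depth $J$, if $W=\emptyset$, or if some $w_T(x)\le\omega$. Every other state is expanded as follows.

1. Give each $x\in W$ the mass $\mu(x)=1/w_T(x)$. The *potential* of the state is $\Phi=\mu(W)$. Choose a weighted median $\theta$, so that both
$$L=\{x\in W:w_T(x)\le\theta\},\qquad H=\{x\in W:w_T(x)\ge\theta\}$$
have mass at least $\Phi/2$.

2. For $X\subseteq T$, let $C(X)=\{x\in W\cap X:w_X(x)<\frac32w_T(x)\}$. Call a sequence $Y=(y_1,\dots,y_j)$ of distinct elements of $L$ *admissible* if
   - (A1) $y_i\in C(T\setminus\{y_1,\dots,y_{i-1}\})$ for every $i$, and
   - (A2) $\mu(H\cap C(T\setminus Y))\ge\Phi/4$.

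3. Start from the empty sequence, which is admissible. While possible, move to an admissible sequence obtained by deleting at most one term and then appending two. This stops within $k$ moves. Let $Y=(y_1,\dots,y_j)$ be the result, and put $T_i=T\setminus\{y_1,\dots,y_i\}$ for $0\le i\le j$.

4. Add to $\mathcal Q$ every subset of $T$ that differs from some $T_i$ in at most three elements.

5. Create children of three types:
   - (i) $(X,W\cap X)$, for every $X\subseteq T$ differing from $T_j$ in at most three elements;
   - (ii) $(X,(W\cap X)\setminus(L\cap C(X)))$, for the same sets $X$;
   - (iii) $(X,(W\cap X)\setminus(H\cap C(T_j)))$, for every $X=T_{b-1}+y_a$ with $1\le a<b\le j$.

Each expansion takes polynomial time and creates $O(k^3)$ children. The total cost, including the check of Eq. 10, is $k^{O(J)}$.

### C.3 Redundant Sets Are Rejected

Suppose that $U$ is redundant and Eq. 10 holds. Call a state *valid* if $\emptyset\ne\operatorname{Red}(T)\subseteq W$. The root is valid and has potential below $k/\omega$. Every valid state has potential at least $1$. We show that every valid state of depth below $J$ has a valid child with potential at most $\frac{11}{12}\Phi$. After $J$ steps this gives a contradiction.

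In passing to a child $(X,W')$, no mass increases, by Eq. 10. Every element of $W\setminus(W'\cap C(X))$ loses at least a third of its mass. So it suffices to find a valid child with
$$\mu\big(W\setminus(W'\cap C(X))\big)\ge\Phi/4.\tag{11}$$
We will use the following fact:
$$X\in\mathcal Q,\ x\in\operatorname{Red}(X)\quad\Longrightarrow\quad X-x\text{ is redundant}.\tag{12}$$
Indeed, otherwise $f(X-x)=g(X-x)=g(X)\ge f(X)$, contrary to Eq. 10.

**Case 1: $X_0=T\setminus Y'$ is redundant for some $Y'$ obtained from $Y$ by deleting at most one term.**

For $i=0,1$, proceed as follows. If $\operatorname{Red}(X_i)\cap L\cap C(X_i)$ is empty, the child of type (ii) at $X_i$ is valid. All of $L$ counts toward Eq. 11, and we are done. Otherwise choose $x_{i+1}$ in this intersection and set $X_{i+1}=X_i-x_{i+1}$. This set is redundant by Eq. 12.

Suppose that we reach $X_2$. The sequence $(Y',x_1,x_2)$ satisfies (A1). For $x_1,x_2$ this holds by their choice. For the terms of $Y'$ it holds because, by Eq. 10, restoring the deleted element cannot increase $w$. The search in item 3 stopped at $Y$, so this sequence violates (A2). Hence $\mu(H\setminus C(X_2))>\Phi/4$. The child of type (i) at $X_2$ is valid and satisfies Eq. 11.

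**Case 2: $T_j$ and all the sets $T_j+y_i$ are irredundant.**

Let $a$ be the least index with $T_a$ irredundant. Since $T_0=T$ is redundant, $a\ge1$. Put $z=y_a$. The set $T_a+z=T_{a-1}$ is redundant, while $T_j+z$ is not. So there is a least $b>a$ with $T_b+z$ irredundant. Put $z'=y_b$ and $X=T_{b-1}+z$.

Then $X$ is redundant. Both $X-z'=T_b+z$ and $X-z=T_{b-1}\subseteq T_a$ are irredundant.

Take any $x\in\operatorname{Red}(X)\cap H$. By Eq. 12, $x\notin\{z,z'\}$. Since $f=g$ on all subsets of $X-z$ and of $X-z'$, submodularity gives
$$f(X)\le g(X)=g(X-x)\le f(X-x-z)+f(X-x-z')-f(X-x-z-z').$$
Using $X-z-z'=T_b$, this rearranges to
$$w_{T_b}(x)\ge w_{X-z}(x)+w_{X-z'}(x)+w_X(z')-w_{T_{b-1}}(z').$$
Apply Eq. 10 to the first three terms on the right and (A1) to the last. Since $w_T(z')\le\theta\le w_T(x)$,
$$w_{T_b}(x)\ge2w_T(x)-\tfrac12w_T(z')\ge\tfrac32w_T(x).$$
Thus $x\notin C(T_b)$, and Eq. 10 gives $x\notin C(T_j)$.

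So $\operatorname{Red}(X)$ is disjoint from $H\cap C(T_j)$. The child of type (iii) at $X$ is valid, and it satisfies Eq. 11 by (A2). This proves Lemma 4 and Theorem 3. ∎
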